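\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Random Boolean Max-CSPs with Random Signs:\\ A Three-Term Expansion at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random Boolean Max-CSPs with random literal signs at a large constant clause density $\alpha$. The predicate is arbitrary, provided that its Fourier degree is at least two. Jones, Marwaha, Sandhu and Shi showed that a spin glass gives the $\alpha^{-1/2}$ term of the free energy density. Their error grows as the temperature falls, and it is $O(\alpha^{-2/3})$ for the optimal value. We strengthen their theorem in two ways:
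\begin{enumerate}
\item We determine the $\alpha^{-1}$ term and bound the remainder by $O(\alpha^{-3/2}\log^3\alpha)$, uniformly over all temperatures including zero. The new coefficient is an explicit quadratic form in the Parisi order parameter (at zero temperature, its limit). The exponent $3/2$ is optimal for a bound that is uniform in the temperature.
\item We restrict the assignments to an arbitrary deterministic subset of the hypercube, and show that the CSP and the spin glass still agree up to $O(\alpha^{-1})$ at every temperature. For XOR and odd predicates they agree up to $O(\alpha^{-3/2}\log^3\alpha)$.
\end{enumerate}
\end{abstract}

\tableofcontents

\section{Introduction}

A random constraint satisfaction problem (CSP) with many clauses per variable obeys a central limit theorem. Each variable is pushed by many small, nearly independent terms, so the objective function resembles the Gaussian Hamiltonian of a mean-field spin glass. Jones, Marwaha, Sandhu and Shi~\cite{JMSS} proved this for the free energy of Boolean CSPs with random signs, and identified the spin glass through the noise stability of the predicate.

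How accurate is this description? Does the optimal value depend on anything about the predicate besides its mean and its noise stability? The higher-order terms of the optimal value are posed as an open problem in~\cite[Section 7]{JMSS}. The difficulty lies at low temperature. The Taylor expansion behind the comparison carries growing powers of the inverse temperature, and these must cancel if the expansion is to survive at the ground state.

We prove that they do cancel, and we compute the next term. It is governed by the correlation of \emph{three} noisy copies of the predicate.

\subsection{Main results}

Fix a distribution $\Lambda$ on functions $f:\{\pm1\}^k\to[-1,1]$. \emph{Throughout, we assume that $f\sim\Lambda$ has Fourier degree at least two with positive probability}; otherwise the variables do not interact. A random instance has $n$ variables and $\lfloor\alpha n\rfloor$ independent clauses. Each clause $f_e$ applies some $f\sim\Lambda$ to $k$ independent uniform variables with independent uniform signs. Put $H^\alpha=\alpha^{-1}\sum_e f_e$. For a Hamiltonian $H$ and a nonempty $\Sigma\subseteq\{\pm1\}^n$, let
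\[
\phi_{H,\Sigma}(\beta)=\frac1{\beta n}\log\sum_{\sigma\in\Sigma}e^{\beta H(\sigma)},\qquad
\phi_{H,\Sigma}(\infty)=\frac1n\max_{\sigma\in\Sigma}H(\sigma).
\]
We omit $\Sigma$ when it is the whole hypercube. Let $\bar f=\E\widehat f(\varnothing)$, and define
\begin{align}
\xi(q)&=\sum_{S\ne\varnothing}\E[\widehat f(S)^2]\,q^{|S|}=\sum_{p\ge1}c_p^2q^p,\\
T(x,y,z)&=\sum_{\substack{S_1,S_2,S_3\ne\varnothing\\S_1\triangle S_2\triangle S_3=\varnothing}}
\E[\widehat f(S_1)\widehat f(S_2)\widehat f(S_3)]\,x^{|S_1\cap S_2|}y^{|S_1\cap S_3|}z^{|S_2\cap S_3|}.
\end{align}
We call the symmetric polynomial $T$ the \emph{skew polynomial}. It defines a kernel and a quadratic form,
\begin{equation}
K(q,q')=\partial_x\partial_yT(q,q',q\wedge q'),\qquad
\cQ(\gamma)=\frac12\int_0^1\!\!\int_0^1K(q,q')\gamma(q)\gamma(q')\,dq\,dq'.
\end{equation}
Let $H^\xi$ be the spin glass with mixture polynomial $\xi$, and $P_b$ its limiting free energy density at inverse temperature $b\in(0,\infty]$. For finite $b$, let $\gamma_b(q)=b\,\mu_b([0,q])$, where $\mu_b$ is the Parisi measure, and put $Q_b=\cQ(\gamma_b)$.

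In this notation, the main theorem of~\cite{JMSS} says that
\[
\phi_{H^\alpha}(\beta)=\bar f+P_b/\sqrt\alpha+O(\beta^2/\alpha^2)+o_n(1)
\]
when $\beta/\alpha$ is small, where $b=\beta/\sqrt\alpha$.\footnote{The spin glass is written at inverse temperature $\beta$ in~\cite{JMSS}. The interpolation there produces it at $\beta/\sqrt\alpha$, which is the normalization we use.} We prove the following.

\begin{theorem}[Free energy density]\label{thm:main}
Let $\Lambda$ be as above. The limit $Q_\infty=\lim_{b\to\infty}Q_b$ exists, and there is $C=C(\Lambda)$ with the following property. Fix $\alpha\ge C$ and $\beta\in(0,\infty]$, and put $b=\beta/\sqrt\alpha$. With high probability as $n\to\infty$,
\[
\Big|\phi_{H^\alpha}(\beta)-\bar f-\frac{P_b}{\sqrt\alpha}-\frac{Q_b}{\alpha}\Big|
\le C\,\frac{\min\{b,\log\alpha\}^3}{\alpha^{3/2}}.
\]
\end{theorem}

At zero temperature, this replaces the remainder $O(\alpha^{-2/3})$ of~\cite{JMSS}.

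\begin{corollary}[Optimal value]\label{cor:opt}
Suppose also that the predicates are $\{0,1\}$-valued. For fixed $\alpha\ge C$, the maximum fraction of satisfiable clauses is, with high probability,
\[
\bar f+\frac{P_\infty}{\sqrt\alpha}+\frac{Q_\infty}{\alpha}+O\Big(\frac{\log^3\alpha}{\alpha^{3/2}}\Big).
\]
\end{corollary}

Section~\ref{sec:opt} lists $K$ for common predicates. It also shows that for Max-$k$XOR the remainder in Theorem~\ref{thm:main} has order exactly $\alpha^{-3/2}$ at each small fixed $b$.

Our second theorem allows arbitrary restrictions on the assignments, where no Parisi formula is available.

\begin{theorem}[Restricted assignments]\label{thm:restricted}
With $\Lambda,\alpha,\beta,b$ as in Theorem~\ref{thm:main}, let $\Sigma_n\subseteq\{\pm1\}^n$ be any nonempty deterministic sets. With high probability,
\[
\Big|\phi_{H^\alpha,\Sigma_n}(\beta)-\bar f-\frac{\phi_{H^\xi,\Sigma_n}(b)}{\sqrt\alpha}\Big|\le
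\begin{cases}C\alpha^{-1}&\text{in general,}\\ C\alpha^{-3/2}\min\{b,\log\alpha\}^3&\text{if }T\equiv0,\end{cases}
\]
where $C$ depends only on $\Lambda$.
\end{theorem}

The proofs have two ingredients. The first is a cancellation. For every $r\ge4$, the averaged $r$th Gibbs cumulant of a fresh clause has size $b^{-3}$, up to logarithms, as long as a constant fraction of the disorder is Gaussian. The third cumulant is a multiple of $\cQ(\gamma)$, where $\gamma$ describes the overlap distribution of the CSP itself. The second ingredient is a stability argument, which lets us replace this unknown $\gamma$ by $\gamma_b$ at no greater cost. Neither step needs a convexity or parity assumption on the predicate, or knowledge of the shape of the Parisi measure.

Section~\ref{sec:prelim} collects definitions and tools. We bound the cumulants in Section~\ref{sec:cum} and deduce Theorem~\ref{thm:restricted} in Section~\ref{sec:interp}. Section~\ref{sec:cavity} identifies the $1/\alpha$ term, and Section~\ref{sec:opt} passes to zero temperature. Open questions are in Section~\ref{sec:disc}, and technical proofs are in the appendices.

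\subsection{Related work}

\paragraph{Random CSPs at large clause density.}
The interpolation between sparse and dense models is due to Guerra and Toninelli~\cite{GT}. It gives the $\alpha^{-1/2}$ term for extremal cuts~\cite{DMS}, for optimization problems on hypergraphs~\cite{Sen}, for Max-$k$SAT~\cite{Pan18}, and for general predicates~\cite{JMSS}. The smallest published remainder for the optimal value that we know of is the $O(\alpha^{-2/3})$ of~\cite{Pan18,JMSS}.

\paragraph{Expansions in physics.}
Leuzzi and Parisi~\cite{LP} studied $k$SAT at large density with the replica method. For two-spin models, De Dominicis and Goldschmidt~\cite{DG} and Parisi and Tria~\cite{PT} expanded in the inverse connectivity $1/z$. With finitely many steps of replica symmetry breaking, they found a correction of relative order $z^{-1/2}$ at zero temperature. Parisi and Tria argued from numerics that it is an artefact. Since $T\equiv0$ for XOR, our results rule out such a term for Max-$k$XOR, for every $k\ge2$.

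\paragraph{Diluted models at fixed density.}
The M\'ezard--Parisi formula was recently proved for even-arity spin models and $k$SAT~\cite{OAI,Pan26b}, and a zero-temperature version appears in~\cite{Pan26c}. These are variational formulas over hierarchies of distributions, valid for particular classes of clauses. We do not use them.

\paragraph{Sources of our tools.}
We rely on the Ghirlanda--Guerra identities and Panchenko's ultrametricity theorem~\cite{Pan13,Pan26a}, and on the cavity scheme of Aizenman, Sims and Starr~\cite{ASS}. The functional $\cL_r$ below is a rigorous version of the physicists' sum over replica indices. Lemma~\ref{lem:stab} is a form of the marginal stability heuristic~\cite{PP}; a sharp endpoint estimate of this kind for the Sherrington--Kirkpatrick model is in~\cite{Chen}. Its proof uses a union bound over many replicas, as the branching overlap gap property does~\cite{HS}. Smoothing with the Gaussian part of an interpolation is familiar from high-dimensional central limit theorems~\cite{FK}. Appendix~\ref{app:convex} uses the control representation of Auffinger and Chen~\cite{AC} with martingale controls, an idea that also appears in work of Mourrat~\cite{Mou}.

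\section{Preliminaries}\label{sec:prelim}

The letter $C$ and the constants in $O(\cdot)$ depend only on $\Lambda$. Terms $o_n(1)$ vanish as $n\to\infty$ with $\alpha$ and $b$ fixed. We write
\[
\eps=\alpha^{-1/2},\qquad \omega=\min\{b,1\},\qquad L_t=\min\{b^3,\ t^{-1}\log^2\alpha\},\qquad L=L_1\ge\omega^3 .
\]
We take $\alpha$ large. Unless stated otherwise, $b\le\eps_0\sqrt\alpha$ for a small constant $\eps_0=\eps_0(\Lambda)$. We fix $p\ge2$ with $c_p>0$.

\subsection{Random clauses}

The multi-overlaps of assignments $\sigma^1,\sigma^2,\dots$ are $R_I=\frac1n\sum_i\prod_{a\in I}\sigma_i^a$, with $R_\varnothing=1$. We write $R_{aa'}$ for the usual overlap and $D_{aa'}=1-R_{aa'}$ for the distance. Each $R_I$ is $1$-Lipschitz in each argument with respect to $D$.

Let $g$ be a random clause minus its constant Fourier coefficient. Averaging over its signs and variables gives
\begin{equation}\label{eq:Mr}
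M_r:=\E_g\prod_{a=1}^rg(\sigma^a)=\sum_{S_1,\dots,S_r\neq\varnothing}\E\Big[\prod_a\widehat f(S_a)\Big]\prod_{j=1}^kR_{I_j},\qquad I_j=\{a:j\in S_a\}.
\end{equation}
The sum runs over the at most $2^{kr}$ tuples for which every $|I_j|$ is even. Thus $M_1=0$, $M_2=\xi(R_{12})$ and $M_3=T(R_{12},R_{13},R_{23})$.

\subsection{Mean-field spin glasses}

The spin glass is $H^\xi(\sigma)=\sum_jc_jn^{-(j-1)/2}\langle J^{(j)},\sigma^{\otimes j}\rangle$, where the tensors $J^{(j)}$ have independent standard Gaussian entries. Its covariance is $n\xi(R_{12})$.

An \emph{order parameter} is a function $\gamma(q)=b\,\mu([0,q])$, with $\mu$ a probability measure on $[0,1]$. A \emph{covariance} is a nonnegative, nondecreasing Lipschitz function $\psi$ on $[0,1]$. Given both, let $\Phi$ solve
\[
\partial_q\Phi+\tfrac12\psi'(\Phi_{xx}+\gamma\Phi_x^2)=0,\qquad \Phi(1,x)=b^{-1}\log(2\cosh bx).
\]
With $Z$ a standard Gaussian, set
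\[
\cP_\psi(\gamma)=\E\,\Phi\big(0,\sqrt{\psi(0)}Z\big)-\frac12\int_0^1q\gamma\psi'\,dq.
\]
The Parisi formula~\cite[Chapter 3]{Pan13} states that $P_b=\min_\gamma\cP_{\xi'}(\gamma)$. The minimizer $\gamma_b$ is unique~\cite{AC}.

For Lipschitz $h$ on $[0,1]$, write $dh=h(0)\delta_0+h'\,dq$. Let $\|h\|$ be the least $\eta$ for which $|dh|\le\eta\,d\xi'$ as measures.

\subsection{Replica sums}

Let $X^1,X^2,\dots$ be independent samples, or \emph{replicas}, from a random probability measure with average $\langle\cdot\rangle$. For a function $\Psi$ of $r$ replicas, define
\[
\cL_r[\Psi]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\E\,\Psi(X^{\pi(1)},\dots,X^{\pi(r)}).
\]
Here $\pi$ ranges over the partitions of $[r]$, and $\pi(a)$ is the label of the block containing $a$. The coefficients have total absolute value at most $2^rr!$. The moment--cumulant formula shows that, for $|\lambda|\le1/C$ and a clause $g$ independent of the measure,
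\begin{equation}\label{eq:cum}
\E\log\langle e^{\lambda g}\rangle=\sum_{r\ge2}\frac{\lambda^r}{r!}\cL_r[M_r].
\end{equation}

\subsection{Asymptotic Gibbs measures}

\begin{definition}[State]
A \emph{state} is an exchangeable sequence $(X^a)$, in which $X^a$ consists of $\tau^a\in\{\pm1\}^{\mathbb N}$ and finitely many real marks. We require that all multi-overlaps of the $\tau^a$ exist as limiting averages over coordinates. We also require the Ghirlanda--Guerra identities: if $\mu$ is the law of $R_{12}$, then for every $u\geq1$,
\begin{equation}\label{eq:GG}
\mathrm{Law}(R_{1,u+1}\mid X^1,\dots,X^u)=\frac1u\Big(\mu+\sum_{l=2}^u\delta_{R_{1l}}\Big).
\end{equation}
\end{definition}

By de Finetti's theorem, the $X^a$ are replicas from a random measure. In every state $R_{12}\ge0$ and $D_{12}\le\max\{D_{13},D_{23}\}$ almost surely~\cite[Chapter 2]{Pan13}. We write $\gamma(q)=b\,\mu([0,q])$ and $m(x)=\Pr[D_{12}>x]$. A replica is \emph{$x$-isolated} from some others if its distance to each of them exceeds $x$. In a list of replicas, an \emph{$x$-leader} is one that is $x$-isolated from all earlier ones.

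We use two operations. To \emph{adjoin a field} with covariance $\psi$ is to add marks $y^a$ that, given the sequence, are centered Gaussians with $\E y^ay^{a'}=\psi(R_{aa'})$. This is possible because $\psi(R_{aa'})=\int\one\{R_{aa'}\ge q\}\,d\psi(q)$ is a mixture of equivalence relations. To \emph{tilt} by a function $W$ of one replica is to reweight the random measure by $e^W/\langle e^W\rangle$. Tilts commute with each other and with adjoining further fields.

\begin{lemma}[Calculus of states]\label{lem:calc}
The following hold in every state.
\begin{enumerate}
\item[(a)] For a function $\Psi$ of $r\ge1$ replicas, $a\le r$, and bounded $A$,
\[
\cL_{r+1}[\Psi A(R_{a,r+1})]=\big(A(1)-\E A(R_{12})\big)\cL_r[\Psi].
\]
In particular, $\cL_{r+1}$ vanishes on functions that ignore an argument. Given $X^1,\dots,X^u$, the probability that $X^{u+1}$ is $x$-isolated from them is at most $m(x)$.
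\item[(b)] Adjoining a field or tilting produces a state with the same $\mu$.
\item[(c)] Let $s$ be a $\pm1$-valued function of a replica. Adjoin $y$ with covariance $\psi$ and tilt by $\kappa sy$. In the resulting state, if $\Psi$ does not involve $y$,
\begin{align*}
\cL_r[y^a\Psi]&=\kappa\,\cL_{r+1}[\Psi\,\psi(R_{a,r+1})s^{r+1}],\\
\E y^{j+1}&=j\psi(1)\E y^{j-1}+\kappa\,\cL_2[(y^1)^j\psi(R_{12})s^2].
\end{align*}
The derivative of $\cL_r[\Psi]$ as $\psi$ moves in a direction $h$ is $\frac{\kappa^2}2\cL_{r+2}[\Psi s^{r+1}s^{r+2}h(R_{r+1,r+2})]$. The derivative of $\E\log\langle e^{\kappa sy}\rangle$ is $\frac{\kappa^2}2\cL_2[s^1s^2h(R_{12})]$.
\item[(d)] If $y$ is adjoined with covariance $\psi$, then $b^{-1}\E\log\langle2\cosh by\rangle=\E\,\Phi(0,\sqrt{\psi(0)}Z)$.
\end{enumerate}
\end{lemma}

Superscripts on $s$ and $y$ inside $\cL_r$ are replica labels, and $s^I=\prod_{a\in I}s^a$. The proof is in Appendix~\ref{app:states}.

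We say that $s$ is \emph{smoothed with strength $\kappa$} if the state arises as in (c) with $\psi(q)=q^{p-1}$, after which $y$ is forgotten. This property survives further adjoining and tilting. By splitting the field, it implies the same property for smaller $\kappa$.

Sums over three replicas depend only on $\gamma$.

\begin{lemma}[The third cumulant]\label{lem:third}
In a state with $\int_0^1\gamma\le C$, we have $\frac{b^2}6\cL_3[M_3]=\cQ(\gamma)$. Moreover, there is $\tilde h$, depending only on $\gamma$ and with $\|\tilde h\|\le C$, such that
\[
b\,\cL_3[\Psi\,\partial_xT(R_{12},R_{13},R_{23})]=\cL_2[\Psi\,\tilde h(R_{12})]
\]
for every function $\Psi$ of $(X^1,X^2)$. Finally, $\|K(\cdot,q')\|\le C$ for all $q'$.
\end{lemma}

\begin{proof}
Let $\zeta(q)=\Pr[R_{12}<q]$, so that $\zeta(0)=0$ and $b\zeta=\gamma$ almost everywhere. Write $R^i=\int\one\{R\ge q\}\,d(q^i)$, where $d(q^0)=\delta_0$.

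Among the events $R_{12}\ge q_1$, $R_{13}\ge q_2$ and $R_{23}\ge q_3$, the one with the smallest threshold is implied by the other two. By Lemma~\ref{lem:calc}(a), $\cL_3$ of the product of their indicators is the product of $\zeta$ at the two largest thresholds. Integrate, split according to which threshold is smallest, and use the symmetry of $T$. This gives $b^2\cL_3[M_3]=3\iint K\gamma\gamma$.

For $q\ge q'$ we have $\one\{R_{13}\ge q,R_{23}\ge q'\}=\one\{R_{13}\ge q,R_{12}\ge q'\}$. Summing out the third replica therefore turns $R_{13}^jR_{23}^l$ into $w_{jl}(R_{12})$, where
\[
w_{jl}(R)=\iint\zeta(q\vee q')\one\{R\ge q\wedge q'\}\,d(q^j)\,d(q'^{\,l}),\qquad
0\le b\,dw_{jl}\le C\big(d(q^j)+d(q^l)\big).
\]
A monomial $x^iy^jz^l$ of $T$ with $i\ge1$ contributes a multiple of $q^{i-1}bw_{jl}(q)$ to $\tilde h$. It contributes a bounded multiple of $q^{i-1}(q\wedge q')^l$ to $K(q,q')$. The variation of each is at most $C(d(q^{i+j-1})+d(q^{i+l-1}))$. Since $i+j=|S_1|$ and $i+l=|S_2|$ are degrees that occur in $\xi$, this is at most $C\,d\xi'$.
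\end{proof}

\section{Higher cumulants are small at every temperature}\label{sec:cum}

\subsection{The interpolating model}

For $t\in[0,1]$, let
\[
H_t=\sqrt t\,H^\xi+\eps\sum_{e\in E_1}g_e+2\eps\sum_{e\in E_2}g_e .
\]
Here $E_i$ consists of $\mathrm{Pois}(\alpha_in)$ independent centered clauses, with $\alpha_1=(1-2t)_+\alpha$ and $\alpha_2=\min\{t,1-t\}\alpha/4$. Thus $H_0$ is a CSP, $H_1$ is the spin glass, and
\begin{equation}\label{eq:match}
\sum_i\alpha_i(i\eps)^2=1-t,\qquad \nu(t):=\sum_i\alpha_i(i\eps)^3=\eps\min\{1,2-2t\}.
\end{equation}
The first half of the path introduces Gaussian disorder without changing the third moment. The second half removes the third moment.

We restrict the assignments to $\Sigma_n$, whose coordinates we permute uniformly at random. This does not change the law of the free energy, and it makes the sites exchangeable. We also add the usual perturbation $n^{3/8}\sum_{j\ge1}2^{-j}u_jz_j(\sigma)$ to $bH_t$. The $z_j$ are independent Gaussian processes with covariance $R_{12}^j$, and the $u_j$ are independent and uniform in $[1,2]$. Let $F_n(t)$ be the expected free energy density of the perturbed model, averaged over $u$. Then $F_n(t)=\E\phi_{H_t,\Sigma_n}(b)+o_n(1)$.

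\begin{lemma}[Limit states]\label{lem:limit}
There is a class of \emph{good} sequences $(n,t_n,u^{(n)})$, with $n\to\infty$ and $t_n\to t$, having the following properties.
\begin{enumerate}
\item[(a)] Along a good sequence, the replicas and their multi-overlaps converge in law to a state, called a \emph{limit state at time $t$}. Its coordinates are exchangeable, and $\tau_1$ is smoothed with strength $b\sqrt t\,c_p$.
\item[(b)] Suppose that a uniformly bounded quantity obeys a bound, continuous in $t$, in the limit along every good sequence. Then its average over $u$ obeys the same bound up to $o_n(1)$, uniformly in $t$.
\end{enumerate}
The same holds if the densities and Gaussian coefficients are multiplied by factors $1+O(1/n)$.
\end{lemma}

This is standard, and we give the argument in Appendix~\ref{app:states}.

\subsection{The order parameter is marginally stable}

\begin{lemma}\label{lem:stab}
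A limit state at time $t$ satisfies $\int_0^1\gamma=b\,\E D_{12}\le C\omega$. If $t>0$, then also
\begin{equation}\label{eq:stab}
\gamma(1-x)\le C\sqrt{\frac{\log(2/x)}{tx}}\qquad(0<x\le1/2).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The integral.} We have $\E\langle H_t\rangle\le\E\max H_t\le\log\sum_\sigma\E e^{H_t(\sigma)}\le Cn$. By integration by parts, the Gaussian part contributes $ntb\,\cL_2[M_2]$ to $\E\langle H_t\rangle$. By the Mecke formula, $E_i$ contributes $n\alpha_ii\eps$ times the expected mean of a fresh clause $g$ under the tilt $bi\eps g$.

Before tilting, this mean has expectation zero. Its derivative along the tilt is a variance, which is at least $1/C$ times the untilted variance because $b\eps\le\eps_0$. The expected untilted variance is $\cL_2[M_2]$. Hence \eqref{eq:match} gives $b\,\cL_2[M_2]\le C$. In the limit $R_{12}\ge0$, so $\cL_2[M_2]\ge\xi(1)\E D_{12}$. Together with $\gamma\le b$, this proves the first claim.

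\emph{The pointwise bound.} First let $q\in[1/2,1)$ lie in the support of $\mu$. Fix $N\in\mathbb N$ and a small $\delta>0$. Consider the event that $2N+1$ replicas $\sigma^0,\dots,\sigma^{2N}$ have all their pairwise overlaps in $B=(q-\delta,q+\delta)$.

This event has positive probability. Indeed, suppose some replicas satisfy the condition. By \eqref{eq:GG} and ultrametricity, a new one has overlap above $q-\delta$ with all of them with probability at least $\mu((q-\delta,1])$. It has overlap at least $q+\delta$ with one of them with probability at most $\mu([q+\delta,1])$. The difference is $\mu(B)>0$.

Let $U$ be a continuous $[0,1]$-valued function of the overlaps that vanishes off this event and has positive expectation. At finite $n$, put $v_l=\sigma^{2l-1}-\sigma^{2l}$ and
\[
Y=n^{-(p+1)/2}\sum_{l=1}^N\big\langle J^{(p)},\,v_l\otimes v_l\otimes(\sigma^0)^{\otimes(p-2)}\big\rangle .
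\]
We compute $\E\langle UY\rangle$ in two ways. Terms $O_*(\delta)$ may depend on $N$, $b$ and $q$.

For a fixed tuple with $U>0$, the variable $Y$ is Gaussian with variance
\[
n^{-3}\sum_{l,l'}\langle v_l,v_{l'}\rangle^2=\big(4N(1-q)^2+O_*(\delta)\big)/n .
\]
There are at most $2^n\exp(2Nn\,\mathsf h(\frac{1-q+\delta}2))$ such tuples, where $\mathsf h$ is the binary entropy. A union bound gives
\begin{equation}\label{eq:up}
\limsup\frac{\E\langle UY\rangle}{\E\langle U\rangle}\le
\sqrt{8N(1-q)^2\big(\log2+2N\mathsf h(\tfrac{1-q}2)\big)}+O_*(\delta).
\end{equation}

On the other hand, the covariance of $Y$ with $H_t(\sigma)$ is $\sqrt t\,c_p\Theta(\sigma)$, where
\[
\Theta(\sigma)=R(\sigma^0,\sigma)^{p-2}\sum_l\big(R(\sigma^{2l-1},\sigma)-R(\sigma^{2l},\sigma)\big)^2 .
\]
Integration by parts gives
\[
\E\langle UY\rangle=b\sqrt t\,c_p\,\E\Big\langle U\Big(\sum_{a=0}^{2N}\Theta(\sigma^a)-(2N+1)\Theta(\sigma^{2N+1})\Big)\Big\rangle .
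\]
Pass to the limit state and suppose $U>0$. By ultrametricity, either a replica $\sigma$ has overlap at least $q+\delta$ with one $\sigma^a$ and overlaps in $B$ with the others, or all its overlaps with them are below $q+\delta$ and within $2\delta$ of each other. In both cases
\[
\Theta(\sigma)=q^{p-2}\sum_{a=1}^{2N}A(R(\sigma^a,\sigma))+O_*(\delta),\qquad A(R)=(R-q)_+^2 .
\]
By \eqref{eq:GG}, each of these $2N$ summands contributes $\E[U]\,(A(1)-\E A(R_{12}))$. Since $A(1)-\E A(R_{12})\ge(1-q)^2\mu([0,q])$, the left side of \eqref{eq:up} is at least
\[
2N\sqrt t\,c_pq^{p-2}(1-q)^2\gamma(q)-O_*(\delta).
\]
Let $\delta\to0$, divide by $N$, and let $N\to\infty$. We get $\sqrt t\,(1-q)\gamma(q)\le C\sqrt{\mathsf h((1-q)/2)}$, which is \eqref{eq:stab} at $x=1-q$.

For general $q\ge1/2$, either $\gamma(q)=\gamma(q')$ for a support point $q'\in[1/2,q]$, or $\gamma(q)=\gamma(1/2)\le2\int\gamma$. The bound follows in both cases.
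\end{proof}

\subsection{Summing out a replica}

Suppose that $s$ is smoothed with strength $\kappa=b\sqrt t\,c_p/2$, where $t>0$. For $0<x\le1/2$, let
\[
\chi_x(D)=\min\{1,\,2(1-D/x)_+\}.
\]
This function equals $1$ for $D\le x/2$ and vanishes for $D\ge x$. Comparing slopes shows that
\[
R^{p-1}-2^{1-p}\big(x\chi_x(1-R)+\tfrac x2\chi_{x/2}(1-R)\big)
\]
is a covariance. So the smoothing field splits into three fields that are independent before tilting. The state then carries a field $y_x$ with covariance $\chi_x(D)$, which enters the tilt as $\kappa_xsy_x$ with $\kappa_x=\kappa\sqrt{2^{1-p}x}$. It carries a field $y_{x/2}$ in the same way.

We first bound the moments of $y=y_x$. In the second identity of Lemma~\ref{lem:calc}(c), split the last term according to whether $D_{12}\le x/2$. If so, then $y^1=y^2$, and we sum out the first replica by Lemma~\ref{lem:calc}(a). If not, the two replicas are distinct, and the isolation bound applies. Each part is at most $m(x/2)\E|y|^j$ in absolute value. Taking $j=2\ell-1$ and applying H\"older's inequality, we get
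\begin{equation}\label{eq:mom}
\|y_x\|_{2\ell}\le\sqrt{2\ell}+2\kappa_xm(x/2)\qquad(\ell\in\mathbb N).
\end{equation}

Call a function of several replicas \emph{$x$-blind} in one argument if, whenever that argument is within distance $x$ of another argument, replacing it by the other does not change the value.

\begin{lemma}[Elimination]\label{lem:elim}
There are weights $\lambda_1,\dots,\lambda_r\in[0,1]$, supported on the $x/2$-leaders of $X^1,\dots,X^r$ and depending only on the distances between these leaders, with the following property. Let $\Psi$ be a function of $r+1$ replicas that is $x$-blind in its last argument and does not involve $y_x$. Write $\Psi_a=\Psi(X^1,\dots,X^r,X^a)$. Then
\[
\Psi^\perp:=\Psi-\sum_{a\le r}\lambda_a\chi_x(D_{a,r+1})\Psi_a
\]
vanishes unless $X^{r+1}$ is $x/2$-isolated from $X^1,\dots,X^r$. For $j\in\{0,1\}$,
\[
\cL_{r+1}[(s^{r+1})^j\Psi]=\cL_r\Big[\sum_{a\le r}\lambda_aY^a\Psi_a\Big]+\cL_{r+1}[(s^{r+1})^j\Psi^\perp].
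\]
Here $Y^a=y_x^a/\kappa_x$ if $j=1$, and $Y^a=1-\E\chi_x(D_{12})\in[0,m(x/2)]$ if $j=0$.
\end{lemma}

\begin{proof}
The matrix $\chi_x(D_{aa'})$, indexed by the leaders, is positive definite: its off-diagonal entries are below $1$, so it is a positive multiple of the identity plus a mixture of equivalence relations. Let $\lambda\ge0$ maximize $2\sum_a\lambda_a-\sum_{a,a'}\lambda_a\lambda_{a'}\chi_x(D_{aa'})$, and put $W(X)=\sum_a\lambda_a\chi_x(D(X^a,X))$.

Optimality gives $W(X^a)\ge1$ for each leader, with equality if $\lambda_a>0$. If $\lambda_a=0$, let $a'$ be the nearest leader with positive weight. By ultrametricity, $D_{a'a''}\le D_{aa''}$ whenever $\lambda_{a''}>0$. Hence $W(X^a)\le W(X^{a'})=1$. So $W=1$ at every leader, and $\lambda_a\le1$. (This is a known property of ultrametric matrices~\cite{MMS}.)

The function $W$ is constant on balls of radius $x/2$. If $X^{r+1}$ is not $x/2$-isolated, then $W(X^{r+1})=1$. Also, $\Psi_a=\Psi$ whenever $\chi_x(D_{a,r+1})>0$, by blindness. Therefore $\Psi^\perp=0$. The identity follows by applying part (c) of Lemma~\ref{lem:calc} (for $j=1$) or part (a) (for $j=0$) to each term of $\Psi-\Psi^\perp$.
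\end{proof}

\subsection{Putting the scales together}

\begin{proposition}\label{prop:key}
Consider a state whose order parameter satisfies the bounds of Lemma~\ref{lem:stab} for some $t>0$. Suppose that $s$ is smoothed with strength $b\sqrt t\,c_p/2$, and that
\begin{equation}\label{eq:soft}
\Pr[s^1\ne s^2]\le C/b .
\end{equation}
Let $r\ge4$ and let $I\subseteq[r]$ have even size. Let $V$ be a function of $\tau^1,\dots,\tau^r$ that is bounded by $1$ and $1$-Lipschitz in each argument with respect to $D$. Then
\[
b^3\,\big|\cL_r[(s^I-1)V]\big|\le C^rr!\,L_t .
\]
If $t\ge1/2$, condition \eqref{eq:soft} holds automatically.
\end{proposition}

\begin{proof}
For the last assertion, apply Lemma~\ref{lem:elim} with $r=1$, $x=1/2$ and $\Psi=s^1$. By \eqref{eq:mom} and $m(1/4)\le C/b$,
\[
2\Pr[s^1\ne s^2]=\cL_2[s^1s^2]\le\|y_{1/2}\|_2/\kappa_{1/2}+m(1/4)\le C/b .
\]

The main bound is trivial with $b^3$ in place of $L_t$, so we prove it with $t^{-1}\log^2\alpha$. Group $I$ into pairs and telescope. After relabeling, it suffices to bound $\cL_r[(s^1s^2-1)s^JV]$ for $J\subseteq\{3,\dots,r\}$.

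\emph{Decomposition by scale.} Let $V_j$ be $V$ evaluated after each argument is replaced by the first argument within distance $2^{-j}$ of it. Put $U_1=V_1$, $U_j=V_j-V_{j-1}$ for $j\geq2$, and $N=\lceil\log_2\alpha\rceil$. Then
\[
|U_j|\le2r2^{-j},\qquad \Big|V-\sum_{j\le N}U_j\Big|\le r/\alpha\le r/b^2 .
\]
By \eqref{eq:soft}, the last difference contributes at most $C^rr!/b^3$.

Fix $j\le N$ and put $x=2^{-j}$. Replacing an argument by an earlier one within distance $x$ does not change $U_j$. Let $\ell=\lceil\log\alpha\rceil$. By \eqref{eq:stab} and \eqref{eq:mom}, the number $m(x/4)$ and the $L^{2\ell}$ norms of the factors $Y^a$ at scales $x$ and $x/2$ are all at most
\[
\rho:=\frac Cb\sqrt{\frac{\log\alpha}{tx}} .
\]

\emph{Two eliminations.} Let $\Psi=(s^1s^2-1)s^{J\cap[r-2]}U_j$. We keep the possible factors $s^{r-1}$ and $s^r$ separate. Apply Lemma~\ref{lem:elim} at scale $x$ to argument $r$. This produces the two functions $\sum_{a<r}\lambda_aY^a\Psi_a$ and $\Psi^\perp$.

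Both are $x/2$-blind in argument $r-1$. Indeed, if $X^{r-1}$ is within $x/2$ of an earlier argument, then $\lambda_{r-1}=0$, and the replacement changes neither the weights nor any value of $U_j$ that appears. If $X^{r-1}$ is within $x/2$ of $X^r$, then $\Psi^\perp$ vanishes both before and after the replacement. Neither function involves $y_{x/2}$. So we may apply Lemma~\ref{lem:elim} again, at scale $x/2$, to argument $r-1$ of each function.

We obtain four terms of the form $\cL_{r-2+i}[\Psi']$, where $i\in\{0,1,2\}$ counts the surviving arguments among $r-1$ and $r$. Each $\Psi'$ has the following properties.
\begin{itemize}
\item It vanishes unless $s^1\ne s^2$.
\item It vanishes unless the $i$ surviving arguments are $x/4$-isolated from each other and from the first $r-2$.
\item Its absolute value is at most $Crx$ times a sum of at most $Cr^2$ products, each having $2-i$ factors $|Y^a|$.
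\end{itemize}
Consider a partition in the definition of $\cL_{r-2+i}$. It contributes only if the surviving arguments are singletons. In that case, by \eqref{eq:soft} and Lemma~\ref{lem:calc}(a), the event in the first two items has probability at most $C\rho^i/b$. H\"older's inequality bounds the expectation of each product on this event by
\[
(C\rho^i/b)^{1-1/\ell}\rho^{2-i}\le C\rho^2/b ,
\]
where we used $\rho^i/b\ge\alpha^{-3/2}$.

Scale $j$ thus contributes at most $C^rr!\,x\rho^2/b\le C^rr!\log\alpha/(tb^3)$. Summing over the $N$ scales finishes the proof.
\end{proof}

\begin{corollary}\label{cor:cum}
Let $r\ge4$, and let $V$ be a product of at most $k$ multi-overlaps $R_I$ with $I\subseteq[r]$ of even size. In a limit state at time $t$,
\[
b^3|\cL_r[V]|\le C^rr!\,L_t,\qquad\text{and hence}\qquad b^3|\cL_r[M_r]|\le C^rr!\,L_t .
\]
For $t\ge1/2$, this remains true after adjoining independent signs and fields, and tilting by a function of these and of finitely many coordinates other than $\tau_1$.
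\end{corollary}

\begin{proof}
The case $t=0$ is trivial. Otherwise, write $V-1$ as a telescoping sum of at most $k$ terms $(R_I-1)V'$, where $V'$ is a product of fewer multi-overlaps. Recall that $\cL_r[1]=0$. The coordinate $s=\tau_1$ is exchangeable with all but finitely many coordinates, so $\cL_r[(R_I-1)V']=\cL_r[(s^I-1)V']$. It is smoothed, and $\Pr[s^1\ne s^2]=\E D_{12}/2\le C/b$. Apply Proposition~\ref{prop:key} to $V'/k$, and then use \eqref{eq:Mr}.
\end{proof}

\section{Sparse and dense models differ by a skew term}\label{sec:interp}

Let $\cQ_n(t,u)=\frac{b^2}6\cL_3[M_3]$, computed for the Gibbs measure on $n$ sites. Along a good sequence it converges to $\cQ(\gamma)$, by Lemma~\ref{lem:third}.

\begin{proposition}[Interpolation]\label{prop:interp}
Uniformly in $t\ne1/2$,
\[
F_n'(t)=\nu'(t)\,\E_u\cQ_n(t,u)+O(\eps^2L_t)+o_n(1).
\]
Moreover, $\int_0^1L_t\,dt\le C\min\{b,\log\alpha\}^3$.
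\end{proposition}

\begin{proof}
Differentiate the Gaussian part by integration by parts, and the Poisson parts by adding one clause. By \eqref{eq:cum}, $F_n'(t)$ is the average over $u$ of
\[
\frac b2\cL_2[M_2]+\sum_{i=1}^2\frac{\alpha_i'(t)}b\sum_{r\ge2}\frac{(bi\eps)^r}{r!}\cL_r[M_r].
\]
By \eqref{eq:match}, the terms containing $M_2$ cancel, and those containing $M_3$ add up to $\nu'\cQ_n$. The series converges uniformly in $n$. In a limit state, Corollary~\ref{cor:cum} bounds the remaining terms by
\begin{equation}\label{eq:tail}
\eps^2L_t\sum_{r\ge4}C^r(b\eps)^{r-4}\le C\eps^2L_t ,
\end{equation}
provided $\eps_0$ is small. Now apply Lemma~\ref{lem:limit}(b). For the integral, split at $t=\alpha^{-3/2}$ and use $b^3\le\alpha^{3/2}$.
\end{proof}

Little changes at temperatures below those covered so far.

\begin{lemma}[Cooling]\label{lem:cool}
For $t\in\{0,1\}$, $2\le b\le\eps_0\sqrt\alpha$ and $b\le b'\le\infty$,
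\[
0\le\E\phi_{H_t,\Sigma_n}(b)-\E\phi_{H_t,\Sigma_n}(b')\le Cb^{-2}\log b+o_n(1).
\]
\end{lemma}

\begin{proof}
Since $\phi$ is nonincreasing, we may take $b'=\infty$. The logarithm of a partition function is at most the maximum of the exponent plus the entropy of the Gibbs measure. Apply this to the perturbed model, whose perturbation has expected maximum $o(n)$. By subadditivity and concavity, the entropy is at most
\[
\sum_i\mathsf h\Big(\frac{1-\langle\sigma_i\rangle^2}2\Big)\le n\,\mathsf h\big(\langle D_{12}\rangle/2\big).
\]
By Lemmas~\ref{lem:limit} and~\ref{lem:stab}, $\E_u\E\langle D_{12}\rangle\le C/b+o_n(1)$. So the expected entropy per site is at most $Cb^{-1}\log b+o_n(1)$. Divide by $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restricted}]
Replacing $\lfloor\alpha n\rfloor$ clauses by $\mathrm{Pois}(\alpha n)$ clauses changes the Hamiltonian by $o(n)$ in supremum norm with high probability. So does replacing the sum of their constant coefficients by $\alpha n\bar f$. By the Efron--Stein and Gaussian Poincar\'e inequalities, the free energy densities have variance $o_n(1)$. Hence, with high probability and for every $\beta\in(0,\infty]$,
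\begin{equation}\label{eq:scale}
\phi_{H^\alpha,\Sigma_n}(\beta)=\bar f+\eps\,\E\phi_{H_0,\Sigma_n}(b)+o_n(1).
\end{equation}
For $b\le\eps_0\sqrt\alpha$, integrate Proposition~\ref{prop:interp}. We have $|\nu'|\le2\eps$ and $|\cQ(\gamma)|\le C$, and $\cQ=0$ if $T\equiv0$. For larger $b$, apply Lemma~\ref{lem:cool} to both models at inverse temperature $\eps_0\sqrt\alpha$. This adds $O(\eps^2\log\alpha)$ to the difference between their free energy densities.
\end{proof}

\section{The Parisi measure determines the skew term}\label{sec:cavity}

From now on $\Sigma_n=\{\pm1\}^n$. In this section $t\in[1/2,1]$, so only clauses of weight $2\eps$ are present and $L_t\le2L$. Put
\[
\delta_n(t)^2=\E_u\big(\cQ_n(t,u)-Q_b\big)^2 .
\]
We show that if $\delta_n$ were large, then adding a variable would raise the free energy by too much.

\subsection{Perturbing the covariance}

We need to move the covariance in directions $h$ for which $\xi'+h$ is not the derivative of a mixture polynomial. The following inequality for the Parisi functional is proved in Appendix~\ref{app:convex}.

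\begin{lemma}[Semiconvexity]\label{lem:convex}
For every $b>0$ we have $\int_0^1\gamma_b\le C\omega$. If $\|h\|\le1/2$, then every order parameter $\gamma$ satisfies
\[
\cP_{\xi'+h}(\gamma)\ge P_b+\frac12\int_0^1\gamma_bh-C\omega\|h\|^2 .
\]
\end{lemma}

\subsection{Adding a variable}

\begin{proposition}\label{prop:cavity}
Uniformly in $t\in[1/2,1]$,
\[
(n+1)F_{n+1}(t)-nF_n(t)\ge P_b+\nu(t)Q_b+\frac{\delta_n(t)^2}{CL}-CL\eps^2-o_n(1).
\]
\end{proposition}

\begin{proof}
\emph{The cavity decomposition.} In the system on $n+1$ sites, call the last spin $s$. Let $H'$ consist of the terms that do not contain $s$, together with the $n$-site perturbation. Up to negligible errors:
\begin{itemize}
\item The $(n+1)$-site system is $H'$, plus $s$ times a Gaussian field with covariance $t\xi'$, plus $\mathrm{Pois}(k\alpha_2)$ clauses $2\eps g^\circ$. Here $g^\circ$ is a centered clause with $s$ in a uniformly random slot.
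\item The $n$-site system is $H'$, plus a Gaussian field with covariance $t(q\xi'-\xi)$, plus $\mathrm{Pois}((k-1)\alpha_2)$ clauses $2\eps g$.
\end{itemize}
The errors are an expected $o_n(1)$ number of clauses and a uniformly $o_n(1)$ change of Gaussian covariances. The latter includes the change in the perturbation, which is $O(n^{-1/4})$. Such errors change $\E\log Z$ and expected bounded observables by $o_n(1)$; see \cite[Section 3.5]{Pan13} and \cite[Sections 4--6]{Pan26a}. The increments are bounded uniformly in $n$ and $u$.

By Lemma~\ref{lem:limit}(b), it suffices to prove the inequality along a good sequence for $H'$. Let $\gamma$ be the order parameter of its limit state. The added clauses converge to clauses on distinct coordinates other than $\tau_1$. Conditionally on these clauses, every state below is a tilt of the limit state, possibly with an independent uniform sign $s$ adjoined. Each one therefore has order parameter $\gamma$, and Corollary~\ref{cor:cum} applies to it. In particular, $\cQ_n\to\cQ(\gamma)$.

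Write $\Gamma[A]=\frac b2\cL_2[A(R_{12})]=\frac12\int\gamma A'$. For $\theta\in[0,1]$ and a field $y$ with covariance $\psi$, define
\[
S(\theta,\psi)=\frac1b\E\log\Big\langle\sum_{s=\pm1}\exp b\Big(sy+2\eps\sum_{e\le\mathrm{Pois}(\theta k\alpha_2)}g_e^\circ\Big)\Big\rangle-\Gamma[q\psi].
\]
The increment converges to $\mathcal A=S(1,t\xi')+t\Gamma[q\xi']-\mathcal B$. Here $\mathcal B$ is $b^{-1}\E\log\langle\exp b(\cdots)\rangle$ of the terms added in the second item.

\emph{The term $\mathcal B$.} Turn on the Gaussian field and then the clauses. Lemmas~\ref{lem:calc}(c) and~\ref{lem:third}, together with \eqref{eq:cum} and \eqref{eq:tail}, give
\begin{equation}\label{eq:bond}
\mathcal B=t\Gamma[q\xi'-\xi]+(k-1)B_1+O(L\eps^2),\qquad B_1:=(1-t)\Gamma[\xi]+\nu\cQ(\gamma).
\end{equation}

\emph{The derivatives of $S$.} We only use covariances with $\|\psi-\xi'\|\le3/4$. For these, $s$ is smoothed with strength $bc_p/2$, so Proposition~\ref{prop:key} applies to $s$. In the tilted state at $(\theta,\psi)$, put
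\[
\Delta[h]=\frac b2\cL_2[(s^1s^2-R_{12})h(R_{12})].
\]
By Lemma~\ref{lem:calc}(c), the derivative of $S$ as $\psi$ moves in direction $h$ is $\Delta[h]$. The second derivative is
\begin{equation}\label{eq:second}
\frac{b^3}4\cL_4\big[(s^1s^2s^3s^4-1)h(R_{12})h(R_{34})\big]=O(L\|h\|^2).
\end{equation}
To reach this form we used that $\cL_4[A(R_{12})\Psi(X^3,X^4)]=0$ for any $A$ and $\Psi$, by Lemma~\ref{lem:calc}(a). The bound is Proposition~\ref{prop:key}.

The moments $M_r^\circ$ of $g^\circ$ are given by \eqref{eq:Mr}, with $R_{I_j}$ replaced by $s^{I_j}$ for one uniformly random $j$. Thus $M_1^\circ=0$ and
\begin{align*}
kM_2^\circ&=kM_2+(s^1s^2-R_{12})\xi'(R_{12}),\\
k\cL_3[M_3^\circ]&=k\cL_3[M_3]+3\cL_3[(s^1s^2-R_{12})\partial_xT(R_{12},R_{13},R_{23})].
\end{align*}
For $r\ge4$, each monomial of $M_r^\circ$ has the form $s^IV=(s^I-1)V+V$. Proposition~\ref{prop:key} and Corollary~\ref{cor:cum} give $b^3|\cL_r[M_r^\circ]|\le C^rr!L$. Expanding the Poisson derivative in cumulants and using Lemma~\ref{lem:third}, we obtain
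\begin{equation}\label{eq:theta}
\partial_\theta S=kB_1+\Delta[(1-t)\xi'+\nu\tilde h]+O(L\eps^2).
\end{equation}

\emph{A path to the Parisi functional.} Fix $h$ with $\|h\|\le1/8$. For large $\alpha$ we also have $\nu\|\tilde h\|\le1/8$.

First keep $\theta=1$ and move $\psi$ linearly from $t\xi'$ to $t\xi'+h-\nu\tilde h$. At the starting point, the tilted state is the limit of the $(n+1)$-site system. There $s$ is exchangeable with the other spins, so $\Delta\equiv0$. By \eqref{eq:second}, this move changes $S$ by $O(L(\|h\|^2+\eps^2))$.

Next decrease $\theta$ from $1$ to $0$ along
\[
\psi_\theta=\xi'+h-\theta\big((1-t)\xi'+\nu\tilde h\big).
\]
The change in $\psi$ cancels the $\Delta$ term in \eqref{eq:theta}, so $\frac d{d\theta}S(\theta,\psi_\theta)=kB_1+O(L\eps^2)$. At the endpoint, Lemma~\ref{lem:calc}(d) gives
\[
S(0,\xi'+h)=\cP_{\xi'+h}(\gamma)-\Gamma[\xi]-\frac12\int\gamma h .
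\]
Combining these facts with \eqref{eq:bond},
\begin{equation}\label{eq:incr}
\mathcal A=\cP_{\xi'+h}(\gamma)-\frac12\int\gamma h+\nu\cQ(\gamma)+O\big(L(\|h\|^2+\eps^2)\big).
\end{equation}

\emph{Choosing $h$.} Let $h_0(q)=\int K(q,q')(\gamma+\gamma_b)(q')\,dq'$ and $\delta=|\cQ(\gamma)-Q_b|$. Since $K$ is symmetric, $\delta=\frac12|\int(\gamma-\gamma_b)h_0|$. Lemmas~\ref{lem:third}, \ref{lem:stab} and~\ref{lem:convex} give $\|h_0\|\le C\omega$ and $\delta\le C\omega^2$.

Take $h=\pm\eta h_0$ with $\eta=\delta/(C'L)$, where $C'$ is a large constant. Since $L\ge\omega^3$, we have $\|h\|\le1/8$. With the favorable sign, \eqref{eq:incr} and Lemma~\ref{lem:convex} yield
\[
\mathcal A\ge P_b+\nu Q_b-\nu\delta+\eta\delta-CL\eta^2-CL\eps^2 .
\]
For $C'$ large, $\eta\delta-CL\eta^2\ge\delta^2/(2C'L)$. Also $\nu\delta\le\delta^2/(4C'L)+C'L\eps^2$. This proves the proposition.
\end{proof}

\subsection{Closing the estimate}

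\begin{proposition}\label{prop:finite}
For $b\le\eps_0\sqrt\alpha$,
\[
\limsup_{n\to\infty}\big|\E\phi_{H_0}(b)-P_b-\eps Q_b\big|\le C\eps^2\min\{b,\log\alpha\}^3 .
\]
\end{proposition}

\begin{proof}
For $t\in[1/2,1]$, let $\mathcal E_n(t)=F_n(t)-P_b-\nu(t)Q_b$. Then $\mathcal E_n(1)\to0$. Propositions~\ref{prop:interp} and~\ref{prop:cavity} give, uniformly in $t$,
\begin{align}
|\mathcal E_n(t)|&\le2\eps\int_{1/2}^1\delta_n+CL\eps^2+o_n(1),\label{eq:A}\\
(n+1)\mathcal E_{n+1}(t)-n\mathcal E_n(t)&\ge\delta_n(t)^2/(CL)-CL\eps^2-o_n(1).\label{eq:B}
\end{align}
Summing \eqref{eq:B} shows that $\mathcal E_n(t)\ge-CL\eps^2-o_n(1)$.

For the upper bound, let $\mathcal E^*=\limsup_n\sup_t\mathcal E_n(t)$. This is finite, and we may assume that $\mathcal E^*\ge L\eps^2$. Sum \eqref{eq:B} over $n<2N$ and integrate over $t$. We find some $n\in[N,2N)$ with $\int_{1/2}^1\delta_n^2\le CL\mathcal E^*+o_N(1)$. For this $n$, \eqref{eq:A} gives
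\[
\sup_t\mathcal E_n(t)\le C\eps\sqrt{L\mathcal E^*}+o_N(1).
\]
Summing \eqref{eq:B} from $N$ to $n-1$ gives $N\mathcal E_N(t)\le n\mathcal E_n(t)+N(CL\eps^2+o_N(1))$. Hence $\mathcal E^*\le C\eps\sqrt{L\mathcal E^*}$, that is, $\mathcal E^*\le CL\eps^2$.

Finally, $\nu=\eps$ on $[0,1/2]$. So Proposition~\ref{prop:interp} compares $F_n(0)$ with $F_n(1/2)$ within the stated error.
\end{proof}

\section{The optimal value}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}]
For $b\le\eps_0\sqrt\alpha$, combine \eqref{eq:scale} with Proposition~\ref{prop:finite}.

Next we show that $Q_b$ converges. Let $b$ be large and $b\le b'\le2b$. Apply Proposition~\ref{prop:finite} at both $b$ and $b'$, with the auxiliary density $(2b/\eps_0)^2$. By Lemma~\ref{lem:cool}, the two CSP free energies differ by $O(b^{-2}\log b)$, and so do $P_b$ and $P_{b'}$. Therefore $|Q_b-Q_{b'}|\le Cb^{-1}\log^3b$. Summing over dyadic ranges shows that $Q_\infty$ exists, and that the same bound holds for all $b'\in[b,\infty]$.

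Now let $b>b_0:=\eps_0\sqrt\alpha$, possibly infinite. Passing from $b_0$ to $b$ changes each of $\E\phi_{H_0}$, $P$ and $\eps Q$ by $O(\eps^2\log^3\alpha)+o_n(1)$. So the theorem at $b$ follows from the theorem at $b_0$. The corollary is the case $b=\infty$.
\end{proof}

\subsection{Examples and sharpness}

Table~\ref{tab} lists some kernels. If $f-\widehat f(\varnothing)$ is odd, then $T\equiv0$, because $|S_1|+|S_2|+|S_3|$ is even in every term of $T$. Replacing $f$ by $1-f$ preserves $\xi$ and negates $K$. So the $1/\alpha$ term can separate CSPs that are associated with the same spin glass.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}\hline
Predicate & $K(q,q')$\\\hline
$k$XOR; Majority on an odd number of inputs & $0$\\
$k$SAT & $-k(k-1)8^{-k}(1+q+q'+q\wedge q')^{k-2}$\\
Not-all-equal 3SAT & $-\frac3{32}(q\wedge q')$\\
1-in-3 SAT & $\frac3{256}(3q+3q'-q\wedge q'-1)$\\\hline
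\end{tabular}
\caption{The kernel in the $1/\alpha$ term.}\label{tab}
\end{table}

To see that the exponent $3/2$ is optimal, take $k$XOR with $k\ge2$ and a small fixed $b$. At high temperature the spin glass has its annealed free energy, $P_b=b^{-1}\log2+b/8$. Also $Q_b=0$. Jensen's inequality gives
\[
\limsup_n\E\phi_{H^\alpha}(\beta)\le\frac12+\frac{\log2+\alpha\log\cosh(b\eps/2)}{b\sqrt\alpha}
=\frac12+\frac{P_b}{\sqrt\alpha}-\frac{b^3}{192\,\alpha^{3/2}}+O(\alpha^{-5/2}).
\]
This matches the remainder in Theorem~\ref{thm:main} up to a constant.

\section{Discussion}\label{sec:disc}

Up to an error of $O(\alpha^{-3/2}\log^3\alpha)$, the free energy and optimal value of the CSPs studied here depend on the predicate only through $\bar f$, $\xi$ and $T$. We do not determine the coefficient of $\alpha^{-3/2}$, and we do not know whether any logarithm is needed at zero temperature.

Theorem~\ref{thm:restricted} concerns one copy of the instance. It does not cover the coupled models of~\cite{JMSS} with two or more copies, which are used there to transfer overlap gaps. Extending it would require a version of Lemma~\ref{lem:elim} for vector spins.

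Random signs enter through \eqref{eq:Mr}, where they remove the odd multi-overlaps. Our proof therefore does not cover problems without literals, such as Max-Cut.

\appendix

\section{Proofs about states}\label{app:states}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
Group the partitions of $[r+1]$ by their restriction $\pi$ to $[r]$. Write $u=|\pi|$ and $X^\pi=(X^{\pi(1)},\dots,X^{\pi(r)})$. For any $\Theta$,
\begin{equation}\label{eq:group}
\cL_{r+1}[\Theta]=\sum_\pi(-1)^{u-1}(u-1)!\;\E\Big[\sum_{l\le u}\Theta(X^\pi,X^l)-u\,\Theta(X^\pi,X^{u+1})\Big].
\end{equation}

(a) The identity follows from \eqref{eq:GG} and \eqref{eq:group}. Conversely, it implies \eqref{eq:GG} by induction on $r$, since only the partition into singletons involves \eqref{eq:GG} with $u=r$.

For the isolation bound, suppose that $X^1,\dots,X^u$ occupy $j$ balls of radius $x$. By \eqref{eq:GG}, $X^{u+1}$ falls in a ball containing $n'$ of them with probability $(n'-m(x))/u$. So it is isolated with probability $jm(x)/u\le m(x)$.

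(b) For an adjoined field, integrate out $y^1,\dots,y^u$. Their conditional law depends only on $X^1,\dots,X^u$, so \eqref{eq:GG} is preserved.

Now tilt by $\lambda W$ with $W$ bounded. By \eqref{eq:group}, the $\lambda$-derivative of $\cL_r[\Psi]$ is $\cL_{r+1}[\Psi W(X^{r+1})]$. Consider the difference of the two sides of the identity in (a), keeping the constant $A(1)-\E A$ of the untilted state. It is real analytic in $\lambda$, and all its derivatives at $0$ vanish by (a). So it vanishes identically. Taking $r=1$ and $\Psi=1$ shows that $\mu$ is unchanged, and then the converse in (a) gives \eqref{eq:GG}. For unbounded $W$ with $\langle e^W\rangle<\infty$, truncate; the tilted measures converge in total variation.

(c) Approximate $\langle e^{\kappa sy}\rangle$ by an empirical average over finitely many further replicas, and use Gaussian integration by parts given the untilted sequence. The limit is justified because, conditionally on that sequence, $e^{\pm\kappa sy}$ has bounded moments of every order. The resulting terms have the form \eqref{eq:group}. Gaussian interpolation gives the derivative formulas in the same way.

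(d) The law of the overlap array is determined by $\mu$, and it is a limit of Ruelle probability cascades. Both sides are continuous along such limits, and they agree on cascades. See \cite[Chapters 1--3]{Pan13}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $H^-$ be the perturbed model with the degree-$p$ terms of $\sqrt tH^\xi$ whose first index is $1$ removed. The removed part is $\sqrt t\,c_p\sigma_1z(\sigma)$, where $z$ is independent of $H^-$ and has covariance $R_{12}^{p-1}$.

Given the permutation of $\Sigma_n$, the log partition function of $H^-$ has variance $O_{\alpha,b}(n)$, by the Poisson and Gaussian Poincar\'e inequalities. Its conditional mean depends on the permutation by only $O_b(1)$. Under this concentration hypothesis, the standard perturbation estimate (\cite[Section 3.2]{Pan13}, \cite[Section 3]{Pan26a}) states that
\[
d_n(t,u):=\sum_j2^{-j}\min\big\{1,\ n^{-3/8}\E\langle|z_j-\E\langle z_j\rangle|\rangle\big\}
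\]
satisfies $\sup_t\E_ud_n(t,u)\to0$. It also states that $d_n\to0$ implies the Ghirlanda--Guerra identities in the limit, for all bounded test functions of the spins.

Call a sequence good if $t_n$ converges, $d_n\to0$, and the spin array under $H^-$ converges in law. By compactness, every sequence with $d_n\to0$ has a good subsequence. Together with Markov's inequality, this proves (b).

Along a good sequence, the multi-overlaps converge jointly with the spins, because sites $2,\dots,n$ are exchangeable. So the limit for $H^-$ is a state. Gibbs averages for the full model are obtained by tilting by $b\sqrt t\,c_p\sigma_1z$. They converge as well, since the normalizing constant is approximated by an empirical average over replicas, uniformly in $n$. Lemma~\ref{lem:calc}(b) now gives (a).
\end{proof}

\section{Semiconvexity of the Parisi formula}\label{app:convex}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
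Let $\Phi$ be the solution for $(\xi',\gamma_b)$. Let $X_0\sim N(0,\xi'(0))$ and $dX=\xi''\gamma_b\Phi_x\,dq+\sqrt{\xi''}\,dW$. Put
\[
Y_q=\Phi_x(q,X_q),\quad e(q)=\E Y_q^2,\quad v(q)=\E\Phi_{xx}(q,X_q),\quad G(q)=\int_q^1(e(x)-x)\xi''(x)\,dx .
\]
We use three standard facts from~\cite{AC,JT}. Their proofs are unaffected by the Gaussian initial condition.
\begin{enumerate}
\item[(i)] $Y$ is a martingale with $dY=\Phi_{xx}\sqrt{\xi''}\,dW$ and $0<\Phi_{xx}\le b$. By It\^o's formula, $dv=-\gamma_b\,de$, and $v(1)=b(1-e(1))$.
\item[(ii)] Every point in the support of $\mu_b$ minimizes $G$ and satisfies $e(q)=q$.
\item[(iii)] Let $\varphi=\Phi(1,\cdot)$. For any $\psi$ and $\gamma$, and a standard Brownian motion $B$,
\[
\cP_\psi(\gamma)+\tfrac12\int q\gamma\psi'=\max_a\E\Big[\varphi\Big(B_{\psi(1)}+\int\gamma a\psi'\Big)-\tfrac12\int\gamma a^2\psi'\Big].
\]
The maximum is over adapted controls $a_q\in[-1,1]$. For $(\xi',\gamma_b)$ it is attained at $a=Y$.
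\end{enumerate}
Let $\varphi^*$ be the convex conjugate of $\varphi$. Take $a_q=\tilde Y_{\psi(q)}$ in (iii), where $\tilde Y$ is any martingale with values in $[-1,1]$ in the filtration of $B$. Using $\varphi(x)\ge yx-\varphi^*(y)$, we get
\begin{equation}\label{eq:dual}
\cP_\psi(\gamma)\ge\E\big[\tilde Y_{\psi(1)}B_{\psi(1)}-\varphi^*(\tilde Y_{\psi(1)})\big]+\frac12\int_0^1\gamma(q)\big(\E\tilde Y_{\psi(q)}^2-q\big)\psi'(q)\,dq .
\end{equation}
Equality holds for the optimal control, because $Y_1=\varphi'(X_1)$. Fix a minimizer $q_0$ of $G$. By (ii), $\int\gamma_b(e-q)\xi''=bG(q_0)$. So the equality case reads
\begin{equation}\label{eq:Pb}
P_b=\int_{[0,1]}v\,d\xi'-\E\varphi^*(Y_1)+\frac b2G(q_0).
\end{equation}
The first term is the covariance of $Y_1$ with a Gaussian of variance $\xi'(1)$. Since also $v\le b$, it is at most $C\omega$.

\emph{An identity.} By (i) and (ii),
\begin{equation}\label{eq:v}
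v(q)+\gamma_b(q)(e(q)-q)=\int_q^1\gamma_b .
\end{equation}
Indeed, both sides vanish at $q=1$, and their difference has differential $(e-q)\,d\gamma_b=0$. Note also that $\gamma_b(0)e(0)=0$.

Integrating \eqref{eq:v} against $d\xi'$ gives $\int\gamma_b\xi'=\int v\,d\xi'+bG(q_0)\le C\omega$, because $G(q_0)\le G(1)=0$. Both $\gamma_b$ and $\xi'$ are nondecreasing, so $\xi(1)\int\gamma_b\le\int\gamma_b\xi'$. This proves the first claim.

Differentiating the PDE with respect to the covariance, and using It\^o's formula and \eqref{eq:v}, we also get
\begin{equation}\label{eq:der}
\frac d{d\eta}\Big|_{\eta=0}\cP_{\xi'+\eta h}(\gamma_b)=\frac12\int_{[0,1]}v\,dh+\frac12\int_0^1\gamma_b(e-q)h'=\frac12\int_0^1\gamma_bh .
\end{equation}

\emph{A coupling.} Let $\rho=\xi''\,dq$. Since $q_0$ minimizes $G$,
\[
\int_q^{q_0}(e(x)-x)\,d\rho\ge0\quad(q\le q_0),\qquad\int_{q_0}^q(e(x)-x)\,d\rho\le0\quad(q\ge q_0).
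\]
The function $e$ is strictly increasing. So on $(0,q_0]$, the law of $e$ under $\rho$ dominates the law of the identity in the increasing convex order. On $(q_0,1]$, the same holds for their negatives.

Strassen's theorem~\cite{Str} says that this order is realized by a submartingale coupling. Apply it on each of the two intervals. We obtain a coupling $(U,V)$ of $\rho$ with itself that preserves both intervals, and for which $\bar e(q):=\E[e(V)\mid U=q]$ satisfies
\begin{equation}\label{eq:sign}
\bar e(q)\ge q\ \text{ on }(0,q_0],\qquad\bar e(q)\le q\ \text{ on }(q_0,1],\qquad\int_{q_0}^1(\bar e-q)\,d\rho=G(q_0).
\end{equation}
The coupling does not depend on $h$.

\emph{A time change.} Let $\psi=\xi'+h$ and write $d\psi=w\,d\xi'$, taking $w(0)=1$ if $\xi'(0)=0$. Put $\bar w(q)=\E[w(U)\mid V=q]$ for $q>0$, and $\bar w(0)=w(0)$. Then $\bar w-1$ is linear in $h$, $|\bar w-1|\le\|h\|$, and $\int\bar w\,d\rho=\int w\,d\rho$. At time $\psi(0)+\int_0^q\bar w\,d\rho$, set
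\[
B=\sqrt{\bar w(0)}\,X_0+\int_0^q\sqrt{\bar w\xi''}\,dW,\qquad\tilde Y=Y_q .
\]
This defines a Brownian motion and a martingale on $[\psi(0),\psi(1)]$. By (i),
\[
\E\tilde Y_{\psi(1)}B_{\psi(1)}=\int_{[0,1]}v\sqrt{\bar w}\,d\xi' .
\]
Moreover $\E\tilde Y_{\psi(q)}^2=e(\pi(q))$, where $\pi$ is the increasing map that transports $w\rho$ to $\bar w\rho$. Weighting $(U,V)$ by $w(U)$ gives another coupling of these two measures. Since $\gamma$ and $e$ are nondecreasing, the rearrangement inequality gives
\[
\int\gamma\,(e\circ\pi-q)\,w\,d\rho\ \ge\ \int\gamma\,(\bar e-q)\,w\,d\rho\ \ge\ b\int_{q_0}^1(\bar e-q)\,w\,d\rho .
\]
The second step uses \eqref{eq:sign} and $0\le\gamma\le b$.

Insert this in \eqref{eq:dual}, and use $\sqrt{\bar w}\ge1+\frac12(\bar w-1)-\|h\|^2$. By \eqref{eq:Pb} and the last part of \eqref{eq:sign},
\[
\cP_{\xi'+h}(\gamma)\ge P_b+\ell(h)-C\omega\|h\|^2
\]
for a linear functional $\ell$ that does not depend on $\gamma$. Finally, take $\gamma=\gamma_b$, replace $h$ by $\pm\eta h$, and let $\eta\to0$. By \eqref{eq:der}, $\ell(h)=\frac12\int\gamma_bh$.
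\end{proof}

\end{document}
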